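# Imbalance Analysis of Interpolating Bipartite Ranking with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the balance between $m$ positive and $n\ge m$ negative samples affects a ranking function that orders its training sample perfectly. The two classes are assumed to be Gaussian in a Hilbert feature space, with a common covariance of infinite rank and a finite, nonzero Mahalanobis distance. For the maximum margin ranker, which is the limit of gradient descent with the logistic loss, we give a nonasymptotic formula for the AUC that holds for every spectrum and all sample sizes. The AUC tends to its optimum exactly when $D(n)/m\to0$, and to $1/2$ exactly when $D(n)/m\to\infty$, where $D$ is an effective dimension. For regular sequences $m_n$, some covariance permits consistency if and only if $\sum m_n/n^2=\infty$. For power law spectra the limiting AUC decreases strictly in $n/m$. For these spectra, as $n/m\to\infty$, no convex loss with a preassigned Tikhonov penalty can both order the training sample perfectly and stay above chance level.

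## 1. Introduction

In this paper we ask whether further samples from the larger class can damage a ranking function learned by gradient descent. We answer the question for Gaussian features when the algorithm is run to convergence.

Let $\mathcal H$ be a separable Hilbert space of infinite dimension. One may think of a reproducing kernel Hilbert space in which an instance $x$ is identified with $K_x$. The learner receives independent samples $\{x_i^+\}_{i=1}^m$ from $\rho^+$ and $\{x_j^-\}_{j=1}^n$ from $\rho^-$. By symmetry we take $m\le n$. The quality of a ranking function $x\mapsto\langle w,x\rangle$ is
$$\mathrm{AUC}(w)=\mathrm{Prob}\{\langle w,x^+-x^-\rangle>0\},$$
where $x^\pm\sim\rho^\pm$ are new independent instances. For a convex loss $\phi\ge0$ and $\lambda>0$, the Tikhonov scheme is
$$w_\lambda=\arg\min_{w\in\mathcal H}\Big\{\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\phi(\langle w,x_i^+-x_j^-\rangle)+\frac\lambda2\|w\|^2\Big\}.\tag{1.1}$$

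**Definition 1.1** (see [1]). The gradient descent ranking algorithm starts from $w^{(1)}=0$ and sets
$$w^{(t+1)}=(1-\eta_t\lambda)w^{(t)}-\frac{\eta_t}{mn}\sum_{i,j}\phi'_-(\langle w^{(t)},x_i^+-x_j^-\rangle)(x_i^+-x_j^-).\tag{1.2}$$

When the samples are separable, the *maximum margin ranker* is
$$\hat w=\arg\max_{\|w\|\le1}\Gamma(w),\qquad \Gamma(w)=\min_{i,j}\langle w,x_i^+-x_j^-\rangle.\tag{1.3}$$
It describes the algorithm once regularization is removed. For the logistic loss, $\lambda=0$ and a sufficiently small constant step, $w^{(t)}/\|w^{(t)}\|\to\hat w$ [2]. For the hinge, squared hinge, logistic and exponential losses, $w_\lambda/\|w_\lambda\|\to\hat w$ as $\lambda\to0$ [3].

Chen, He and Pan [1] bounded the error of (1.2) by a negative power of $mn/(m+n)^{3/2}$, and inferred that fast learning requires balanced samples. Their bound worsens as $n$ grows beyond $2m$. An upper bound cannot show that surplus samples do harm, however, and there are reasons to doubt that they do. The stability bounds of [4] improve with $n$. The risk in (1.1) weights the two classes equally. Moreover, the AUC ignores the decision threshold, to which the effects of imbalance are often attributed. We show that at interpolation the harm is real, and can take the AUC from its optimum down to chance level.

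Throughout we assume that
$$\rho^\pm=N(\mu^\pm,\Sigma),\qquad \mu^+-\mu^-=\Sigma^{1/2}\nu,\qquad 0<\Delta:=\|\nu\|<\infty,\tag{1.4}$$
where $\Sigma$ is injective, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ of finite sum. Then
$$\mathrm{AUC}(w)=\Phi\Big(\frac{\langle\nu,u\rangle}{\sqrt2\,\|u\|}\Big),\qquad u=\Sigma^{1/2}w,\tag{1.5}$$
where $\Phi$ is the standard normal distribution function. The optimal value is $\mathrm{AUC}^*=\Phi(\Delta/\sqrt2)$. The samples are almost surely affinely independent, so $\hat w$ is well defined. Model (1.4) is exact for linear ranking of Gaussian process data and is a common idealization of kernel features. Its features are unbounded, unlike those of [1], and we make no claim for non-Gaussian features.

Interpolation is best understood for least squares. Bartlett et al. [5] found spectral conditions under which it is benign, Cheng and Montanari [6] gave dimension-free risk formulas, and the intermediate behavior of power law spectra is described in [7]. For maximum margin classifiers, exact formulas and conditions for benign overfitting are known when the dimension is proportional to the sample size [8], and dimension-free sufficient conditions are given in [9]. Imbalanced mixtures in a growing finite dimension are treated in [10–12]. The benefit of subsampling for the worst class error is explained by extreme values in [13]. To our knowledge, no earlier result determines the performance of the maximum margin direction for an arbitrary infinite spectrum and an arbitrary ratio $n/m$.

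Our tool is Gordon's comparison inequality in its convex form [14, 15], together with a smooth version of the covariance splitting of [16]. Our scalar equations are of the kind found in [8, 10, 12]. The difficulty is that, for a general spectrum, the margin can be smaller than the error of the comparison, so the usual localization of the optimizer fails. We use a slightly perturbed system of equations, which locates the direction of $\hat w$ without locating its margin.

## 2. Main Result

For $\zeta>0$ let
$$Q=Q_\zeta=\Sigma(\Sigma+\zeta I)^{-1},\qquad N_j(\zeta)=\operatorname{tr}Q^j.$$
The function $N_1$ is a decreasing bijection of $(0,\infty)$. Define the effective dimension $D$ by
$$D(k)=N_2(\zeta)\quad\text{when}\quad N_1(\zeta)=k.\tag{2.1}$$
It is increasing and unbounded, and $D(k)\le k$.

For a standard normal variable $g$, put $\psi_0(t)=\mathrm{Prob}\{g>t\}$ and $\psi_j(t)=E(g-t)_+^j$ for $j=1,2$. Let $\omega=\psi_0/\psi_1$ and $\chi=\psi_2/\psi_1$. Each $\kappa>0$ determines numbers $t_+\le t_-$ and $G,F,\tau>0$ through
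$$\begin{gathered}m\psi_1(t_+)=n\psi_1(t_-)=\kappa,\\ G=\omega(t_+)+\omega(t_-),\qquad F=\chi(t_+)+\chi(t_-),\qquad \tau^2=F/\kappa.\end{gathered}\tag{2.2}$$

**Theorem 2.1.** *Assume (1.4), and let $1\le m\le n$. The equations*
$$N_1(\zeta)=\kappa G,\qquad G^2=\|Q\nu\|^2+\tau^2N_2(\zeta)\tag{2.3}$$
*have a solution $(\kappa,\zeta)$. For any solution and any $0<\delta<1$, with confidence at least $1-\delta$,*
$$\Big|\mathrm{AUC}(\hat w)-\Phi\Big(\frac{\langle\nu,Q\nu\rangle}{\sqrt2\,G}\Big)\Big|\le C\,D\Big(m\log\frac{en}m\Big)^{-1/4},\tag{2.4}$$
*where $C$ depends only on $\Delta$ and $\delta$.*

No regularity of the spectrum is required. For a fixed distribution the right side tends to zero whenever $n\to\infty$, even if $m$ stays bounded. In the following corollaries the distribution is fixed and satisfies (1.4), and limits of the AUC are in probability.

**Corollary 2.2.** *Let $n\to\infty$ with $m\le n$. Then*
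$$\mathrm{AUC}(\hat w)\to\mathrm{AUC}^*\iff\frac{D(n)}m\to0,\qquad\quad \mathrm{AUC}(\hat w)\to\frac12\iff\frac{D(n)}m\to\infty.$$

Thus the larger sample sets the effective dimension of the fit, and the smaller sample must suffice to estimate that many coordinates. Table 1 gives examples, obtained by comparing the sums $N_1,N_2$ with integrals. In its last row, $n\sim m\log^2m$ leads to chance level, whereas discarding all but $m$ negatives leads to the optimal AUC.

Table 1: The two regimes for different spectra.

| $\sigma_i$ | $D(n)\sim$ | Optimal AUC | Chance level |
|---|---|---|---|
| $e^{-\alpha i}$, $\alpha>0$ | $n$ | never | $n/m\to\infty$ |
| $i^{-\alpha}$, $\alpha>1$ | $(1-1/\alpha)n$ | never | $n/m\to\infty$ |
| $i^{-1}\log^{-\beta}(i+1)$, $\beta>1$ | $(\beta-1)n/\log n$ | $n/(m\log n)\to0$ | $n/(m\log n)\to\infty$ |

The next result determines how much imbalance the most favorable spectrum can tolerate.

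**Corollary 2.3.** *Let $m=m_n\le n$ be given for every $n$.*

1. *If $\sum_n m_n/n^2<\infty$, then for every $\Sigma$ and $\nu$, $\mathrm{AUC}(\hat w)\to1/2$ along a subsequence.*
2. *If $\sum_n m_n/n^2=\infty$, $m_n$ is nondecreasing and $m_{2n}\le3m_n$, then there is a $\Sigma$ such that $\mathrm{AUC}(\hat w)\to\mathrm{AUC}^*$ for every $\nu$.*

So an imbalance of order $\log n$ is compatible with consistency, and one of order $\log^{1+\epsilon}n$ is not. For spectra like those in the first two rows of Table 1, any imbalance hurts.

**Corollary 2.4.** *Suppose that $D(k)/k\to V\in(0,1]$ as $k\to\infty$, and let $n\to\infty$.*

1. *If $n/m\to R\in[1,\infty)$, then $\mathrm{AUC}(\hat w)\to\Phi(\Delta^2/(\sqrt2G_R))$, where $G_R$ is the unique value of $G$ determined by*
$$\psi_1(t_+)=R\psi_1(t_-),\qquad G^2=\Delta^2+VGF.\tag{2.5}$$
*This limit is strictly decreasing in $R$.*
2. *If $n/m\to\infty$ and $\log n=o(m)$, then*
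$$\sqrt{\log(n/m)}\,\Big(\mathrm{AUC}(\hat w)-\frac12\Big)\to\frac{\Delta^2}{\sqrt{8\pi}}.\tag{2.6}$$

The constant in (2.6) does not depend on the spectrum.

Finally, we show that changing the loss does not prevent the collapse. Write $Xw\in\mathbb R^{m+n}$ for the vector of training scores. Let $\mathcal L:\mathbb R^{m+n}\to[0,\infty)$ be convex and unchanged when a constant is added to all scores, and let $w_\lambda$ minimize $\mathcal L(Xw)+\frac\lambda2\|w\|^2$. This covers (1.1) for every convex $\phi\ge0$. It also covers convex classification losses with a free offset, arbitrary class weights and class-dependent margins.

**Theorem 2.5.** *Assume (1.4), and let $0<\delta<1$. There are $c,C>0$, depending only on $\Delta$ and $\delta$, with the following property. If $\mathcal L$ and $\lambda>0$ are chosen independently of the sample, and $k>0$ satisfies $k^2/D(k)\le c\,m\log(n/m)$, then*
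$$\mathrm{Prob}\Big\{\Gamma(w_\lambda)>0\ \text{ and }\ \Big|\mathrm{AUC}(w_\lambda)-\frac12\Big|>C\Big(\sqrt{\frac m{D(k)}}+D(k)^{-1/4}\Big)\Big\}\le\delta.\tag{2.7}$$

For the spectra of Corollary 2.4, take $k$ to be a small multiple of $m\log(n/m)$. As $n/m\to\infty$, the bound in (2.7) then has order
$$(\log(n/m))^{-1/2}+(m\log(n/m))^{-1/4}.$$
By (2.6) this order is attained when $\log n=o(m)$. For an arbitrary spectrum the bound tends to zero when $m$ is fixed and $n\to\infty$, since $k$ may then tend to infinity.

In (1.1), the event $\Gamma(w_\lambda)>0$ occurs for all small $\lambda$ provided that $\inf_{s\le0}\phi(s)>\inf\phi$. Indeed, by affine independence the empirical risk of $w_\lambda$ tends to $\inf\phi$ as $\lambda\to0$.

## 3. Proof of Main Result

Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Delta$ and $\delta$ unless stated otherwise. We use the eigenbasis of $\Sigma$ and always write $u=\Sigma^{1/2}w$. By translation invariance we may take $\mu^-=0$. Then
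$$Xw=Zu+\langle\nu,u\rangle y,$$
where $Z$ has independent standard normal entries and $y$ is the indicator vector of the positive samples.

Let $g\in\mathbb R^{m+n}$ and $h=(h_i)_{i\ge1}$ have independent standard normal entries. For a sequence $\xi$ with $\Sigma^{1/2}\xi\in\mathcal H$, such as $h$, we read $\langle\xi,u\rangle$ as $\langle\Sigma^{1/2}\xi,w\rangle$. We will often use
$$\langle\xi,u\rangle=\langle Q\xi,u\rangle+\langle\Sigma^{1/2}(I-Q)\xi,w\rangle,\qquad\Sigma(I-Q)=\zeta Q.\tag{3.1}$$

**Lemma 3.1** (see [14, 15]). *Let $\mathcal K\subset\mathcal H\times\mathbb R^{m+n}$ be bounded and $\mathcal V\subset\mathbb R^{m+n}$ compact, both nonempty and deterministic. Put*
$$\begin{aligned}M&=\sup_{(w,z)\in\mathcal K}\min_{v\in\mathcal V}\langle v,Xw-z\rangle,\\ \widetilde M&=\sup_{(w,z)\in\mathcal K}\min_{v\in\mathcal V}\big\{\|v\|\langle h,u\rangle+\big\langle v,\langle\nu,u\rangle y-\|u\|g-z\big\rangle\big\}.\end{aligned}$$
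*Then $\mathrm{Prob}\{M\ge\gamma\}\le2\,\mathrm{Prob}\{\widetilde M\ge\gamma\}$ for every $\gamma$. If both sets are convex, then also $\mathrm{Prob}\{M<\gamma\}\le2\,\mathrm{Prob}\{\widetilde M<\gamma\}$.*

The cited form concerns compact sets in finite dimension. To obtain the present one, truncate $u$ to $d$ coordinates, append the coordinates $\epsilon z$, and take closures. Then let $\epsilon\to0$ and $d\to\infty$. Both objectives converge uniformly almost surely, because $\Sigma$ has finite trace.

Take $z=0$, and let $v$ consist of a probability vector on the positives and minus a probability vector on the negatives. The inner minimum in $M$ is then $\Gamma(w)$. After changing the signs of the last $n$ entries of $g$, the inner minimum in $\widetilde M$ is
$$\widetilde\Gamma(w)=\langle\nu,u\rangle+\min_{v\in\mathcal P}\{\|v\|\langle h,u\rangle-\|u\|\langle g,v\rangle\},\tag{3.2}$$
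where $\mathcal P$ is the product of the probability simplices in $\mathbb R^m$ and $\mathbb R^n$.

We need two elementary lemmas.

**Lemma 3.2.** *One has $\omega(t)=t+\chi(t)$ and $1<\omega\chi<2$. The function $\omega$ is strictly increasing, and $\chi$ is a strictly decreasing, strictly convex function of $\omega$.*

*Proof.* Integration by parts gives $E\,g(g-t)_+=\psi_0(t)$ for a scalar normal $g$. Hence $\psi_2=\psi_0-t\psi_1$ and $\omega=t+\chi$. The Schwarz inequality gives $\omega\chi>1$. Differentiation gives $\chi'=\omega\chi-2$, so $\omega'=\omega\chi-1>0$.

The number $\chi(t)$ is the mean of the density proportional to $xe^{-tx-x^2/2}$ on $(0,\infty)$. If $c_2,c_3$ are its central moments, then $\chi'=-c_2<0$ and $\chi''=c_3$. The quadratic
$$P(x)=(x-\chi)^2-(c_3/c_2)(x-\chi)-c_2$$
is orthogonal to affine functions under this density, so it has two positive roots. The function $U(x)=x+t-1/x$ is strictly concave. Subtracting its chord through the two roots shows that $E[UP]<0$. Integration by parts gives $E[UP]=EP'=-c_3/c_2$. Thus $\chi''>0$, and $d\chi/d\omega=\chi'/(1+\chi')$ is strictly increasing. □

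**Lemma 3.3.** *The function $D(k)/k^2$ is nonincreasing, and $\sum_nD(n)/n^2=\infty$.*

*Proof.* We have $-\zeta N_j'=j(N_j-N_{j+1})$ and $N_2^2\le N_1N_3$. Therefore
$$\frac{d\log D}{d\log k}=\frac{2(1-N_3/N_2)}{1-N_2/N_1}\le2.$$
Put $V(k)=D(k)/k$. Then $d\log(\zeta k)/d\log k=-V/(1-V)$. Also $\zeta k=\sum_i\sigma_i\zeta/(\sigma_i+\zeta)\to0$ as $k\to\infty$. Hence
$$\int_1^\infty\frac{V}{1-V}\,\frac{dk}k=\infty.$$
Suppose that $\int_1^\infty V\,dk/k$ were finite. Since $V\ge V(k)/2$ on $[k,2k]$, we would have $V(k)\to0$, which contradicts the last display. □

Now we introduce the perturbed equations. For a pair $(\kappa,\zeta)$ put $\xi=\nu+\tau h$ and
$$a=\frac{N_1}\kappa,\qquad A^2=E\|Q\xi\|^2=\|Q\nu\|^2+\tau^2N_2,\qquad B^2=E\|\Sigma^{1/2}(I-Q)\xi\|^2.$$
By (3.1) and (2.2),
$$\begin{gathered}A^2+B^2/\zeta=\langle\nu,Q\nu\rangle+\tau^2N_1,\\ \kappa G=m\psi_0(t_+)+n\psi_0(t_-),\qquad\kappa^2\tau^2=m\psi_2(t_+)+n\psi_2(t_-).\end{gathered}\tag{3.3}$$

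**Definition 3.4.** For $0\le\epsilon\le1/3$, the pair $(\kappa,\zeta)$ is an *$\epsilon$-solution* if $a=(1+3\epsilon)G$ and $A=(1+2\epsilon)G$.

A $0$-solution is a solution of (2.3). An $\epsilon$-solution satisfies
$$a-A=\epsilon G,\qquad A^2-aG\ge\epsilon G^2.\tag{3.4}$$

**Lemma 3.5.** *An $\epsilon$-solution exists. With $\ell=\log(en/m)$, every $\epsilon$-solution satisfies*
$$G\lesssim F,\qquad\omega(t_+)\lesssim1,\qquad\tau^2\asymp\frac1m,\qquad n\psi_0(G)\le\kappa G\le2n,\qquad\kappa G\gtrsim m\ell.$$

*Proof.* The equation for $a$ defines $\zeta$ continuously in terms of $\kappa$. Along this curve,
$$A^2\le\Delta^2+\tau^2N_1\le\Delta^2+2GF.\tag{3.5}$$
Also $\tau^2\ge1/m$, because $\psi_2\ge\psi_1^2$. As $\kappa\to0$, we have $G\to\infty$ and $F\to0$, so $A/G\to0$. As $\kappa\to\infty$, we have $\kappa G\to m+n$. Then $G\to0$ while $\zeta$ has a finite positive limit, so $A/G\to\infty$. Existence follows by continuity.

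For an $\epsilon$-solution, $G\le A$, $GF\ge1$ and (3.5) give $G\le(\Delta^2+2)F$. Since $F\le2\chi(t_+)\le4/\omega(t_+)$ and $\omega(t_+)\le G$, we get $t_+<\omega(t_+)\lesssim1$. Consequently
$$F\le4\psi_1(t_+)/\psi_0(t_+)\lesssim\kappa/m,$$
that is, $\tau^2\lesssim1/m$. The fourth assertion follows from (3.3) and $t_-<G$.

If $G^2\ge\ell$, then $\kappa G=FG/\tau^2\gtrsim m\ell$. Otherwise $\kappa G\ge me^{\ell-1}\psi_0(\sqrt\ell)\gtrsim m\ell$. □

**Lemma 3.6.** *The values of $\langle\nu,Q\nu\rangle/A$ at a $0$-solution and at an $\epsilon$-solution differ by at most $2\Delta\sqrt\epsilon$.*

*Proof.* Index the two solutions by $1$ and $2$, in either order. For a scalar normal $g$,
$$\kappa_2G_2=mE\,g(g-t_{+,2})_++nE\,g(g-t_{-,2})_+.$$
Use $g\le t_{\pm,1}+(g-t_{\pm,1})_+$, the Schwarz inequality and $t_++t_-=G-\kappa\tau^2$. This gives
$$G_2\le G_1+\kappa_1\tau_1(\tau_2-\tau_1).$$
Hence, by (3.3),
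$$E\langle\xi_2,Q_1\xi_1\rangle=\langle\nu,Q_1\nu\rangle+\tau_1\tau_2N_1(\zeta_1)\ge A_1^2+B_1^2/\zeta_1+a_1(G_2-G_1).$$
Let $\theta=E\langle Q_1\xi_1,Q_2\xi_2\rangle/(A_1A_2)\le1$. By (3.1), the left side is at most $\theta A_1A_2+B_1B_2/\zeta_1$. Therefore
$$A_1^2-a_1G_1+B_1(B_1-B_2)/\zeta_1\le\theta A_1A_2-a_1G_2.\tag{3.6}$$

First let index $2$ denote the $0$-solution. The right side is at most $G_2(A_1-a_1)\le0$. By (3.4), the value of $B$ at the $0$-solution is therefore at least its value at the $\epsilon$-solution.

Now let index $1$ denote the $0$-solution. The left side of (3.6) is nonnegative, so $\theta\ge G_2/A_2=1/(1+2\epsilon)$. Thus the normalized vectors $Q_i\xi_i/A_i$ are within $2\sqrt\epsilon$ of each other in root mean square. Taking their expected inner products with $\nu$ proves the lemma. □

Next we estimate the terms of (3.2) that involve $g$.

**Lemma 3.7.** *Given $C_1>0$ and $\delta$, there are $C_2,C_3$ such that, if $\min\{\kappa,\kappa\tau\}\ge C_2$, the following hold with confidence at least $1-\delta$.*

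1. *Some $\tilde v\in\mathcal P$ satisfies $|\|\tilde v\|^2-\tau^2|\le C_3\tau/\kappa$ and $\langle g,\tilde v\rangle\ge G-C_3\tau$.*
2. *Every $v\in\mathcal P$ satisfies $\max\{\langle g,v\rangle,0\}\le G-F+C_3\tau+(\kappa\tau-C_1)\|v\|$.*

*Proof.* (1) Consider the positive class; the negative class is treated identically. Put $p_j=m\psi_j(t_+)$ and $Y_j=\sum_{i\le m}(g_i-t_+)_+^j$. Then $p_1=\kappa$, $\sqrt{p_2}\le\kappa\tau$, and $p_0p_2\le2\kappa^2$ by Lemma 3.2.

The Gaussian Poincaré inequality gives $\operatorname{Var}Y_1\le p_0$ and $\operatorname{Var}Y_2\le4p_2$. Also $\operatorname{Var}Y_1\le p_2$, so $\operatorname{Var}Y_1\le\sqrt2\kappa$. By Chebyshev's inequality, with confidence $1-\delta/4$,
$$Y_1\ge\kappa/2,\qquad|Y_2-p_2|\lesssim\kappa\tau,\qquad p_2|Y_1-\kappa|/\kappa\lesssim\kappa\tau.$$
The probability vector with entries $(g_i-t_+)_+/Y_1$ then has squared norm $Y_2/Y_1^2=p_2/\kappa^2+O(\tau/\kappa)$. Its inner product with $g$ is $t_++Y_2/Y_1=\omega(t_+)+O(\tau)$. Adding the two classes proves (1).

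(2) Let $L=2/\sqrt\delta$ and $d=2(C_1+L)\tau$. For large $C_2$ we have $d/F\le1$. Let $r$ be the vector with entries $(g_i-t_\pm-d)_+$, the sign being that of the class. Since $(\log\psi_2)'=-2/\chi$ and $\chi$ decreases,
$$\psi_2(t_\pm+d)\le e^{-2d/F}\psi_2(t_\pm).$$
Hence $E\|r\|\le\kappa\tau e^{-d/F}\le\kappa\tau-C_1-L$. As $\operatorname{Var}\|r\|\le1$, we have $\|r\|\le\kappa\tau-C_1$ with confidence $1-\delta/4$. Then, for all $v\in\mathcal P$,
$$\langle g,v\rangle\le t_++t_-+2d+\langle r,v\rangle\le G-F+2d+(\kappa\tau-C_1)\|v\|.$$
The last expression is smallest at the pair $v_0$ of uniform vectors. Since $\|v_0\|^2=1/m+1/n\le\tau^2$, we have $\langle g,v_0\rangle\ge-L\tau$ with confidence $1-\delta/4$. Adding $L\tau$ therefore makes the expression nonnegative for every $v$. □

**Proposition 3.8.** *There is $\Lambda$, depending only on $\Delta$ and $\delta$, such that the following holds. If $\epsilon=\Lambda D(m\ell)^{-1/2}\le1/3$ and $(\kappa,\zeta)$ is an $\epsilon$-solution, then with confidence at least $1-\delta$,*
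$$\Big|\frac{\langle\nu,\hat u\rangle}{\|\hat u\|}-\frac{\langle\nu,Q\nu\rangle}A\Big|\lesssim\sqrt\epsilon,\qquad\hat u=\Sigma^{1/2}\hat w.$$

*Proof.* The implicit constants in this proof do not depend on $\Lambda$. Lemmas 3.3 and 3.5 give $N_2\gtrsim D(m\ell)$. Since $\tau\sqrt{N_2}\le A\le2G$,
$$\frac\tau G\lesssim\frac\epsilon\Lambda,\qquad\frac1\kappa\lesssim\frac1{\kappa\tau}=\frac\tau F\lesssim\frac\epsilon\Lambda.\tag{3.7}$$

By Chebyshev's inequality, with confidence $1-\delta/8$, both $W=Q^2$ and $W=Q(I-Q)$ satisfy
$$|\langle W\nu,h\rangle|\lesssim\|Q\nu\|\le A,\qquad|\langle h,Wh\rangle-\operatorname{tr}W|\lesssim\sqrt{N_2}\le A/\tau.$$
Adding the two cases gives the same bounds for $W=Q$. Hence, for a constant $C_1$,
$$\langle h,Q\xi\rangle\ge\tau N_1-C_1a=a(\kappa\tau-C_1).\tag{3.8}$$
For large $\Lambda$, (3.7) allows us to apply Lemma 3.7 with this $C_1$ and confidence $1-\delta/8$. We work on the intersection of the two events.

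Put $\tilde\xi=\nu+\|\tilde v\|h$. We have $\|\tilde v\|\le2\tau$ and $|\|\tilde v\|^2-\tau^2|N_1\lesssim\tau G$. Expanding the quadratic forms shows that both $\xi'=\xi$ and $\xi'=\tilde\xi$ satisfy
$$\begin{gathered}\|Q\xi'\|=A+O(\tau),\qquad\langle\nu,Q\xi'\rangle=\langle\nu,Q\nu\rangle+O(\tau\|Q\nu\|),\\ \zeta^{-1}\|\Sigma^{1/2}(I-Q)\xi'\|^2=B^2/\zeta+O(\tau G).\end{gathered}\tag{3.9}$$
Write $b=B^2/\zeta$, $e_0=\epsilon G^2$ and $\gamma=\sqrt{\zeta(b+e_0/2)}$. By (3.7), we can choose $\Lambda$ so that each $O(\tau G)$ term in this proof is at most $e_0/4$ and each $O(\tau)$ term is at most $\epsilon G$.

We first show that the margin is at least $\gamma$. Take $w_0=\zeta^{-1}\Sigma^{1/2}(I-Q)\xi$, so that $u_0=Q\xi$. By (3.4) and (3.9), $\|u_0\|\le a$ and $\zeta\|w_0\|^2\le b+e_0/4$. By (3.8) and Lemma 3.7(2), every $v\in\mathcal P$ satisfies
$$\|v\|\langle h,u_0\rangle-\|u_0\|\langle g,v\rangle\ge a(F-G-C_3\tau).$$
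Since $aF=\tau^2N_1$, relations (3.3) and (3.4) yield
$$\widetilde\Gamma(w_0)\ge b+A^2-aG-O(\tau G)\ge b+3e_0/4.$$
Thus $\widetilde\Gamma(w_0/\|w_0\|)>\gamma$. The convex part of Lemma 3.1 gives $\Gamma(\hat w)\ge\gamma$ with confidence $1-\delta/2$.

We next show that only one direction can reach this margin. Let $\|w\|\le1$. Choosing $v=\tilde v$ in (3.2) and using (3.1), we find
$$\widetilde\Gamma(w)\le\big[\langle Q\tilde\xi,u\rangle-(1-\epsilon)G\|u\|\big]+\sqrt{\zeta(b+e_0/4)}.\tag{3.10}$$
If the bracket is positive, the unit vectors $u/\|u\|$ and $Q\tilde\xi/\|Q\tilde\xi\|$ have inner product at least $(1-\epsilon)/(1+3\epsilon)\ge1-4\epsilon$. In that case (3.9) gives, for a constant $C_4$,
$$\Big|\frac{\langle\nu,u\rangle}{\|u\|}-\frac{\langle\nu,Q\nu\rangle}A\Big|\le C_4\sqrt\epsilon.\tag{3.11}$$
The nonzero $w$ in the unit ball that violate (3.11) form a deterministic set. By (3.10), the supremum of $\widetilde\Gamma$ over this set is less than $\gamma$. By Lemma 3.1, the same holds for $\Gamma$ with confidence $1-\delta/2$. Hence $\hat w$ satisfies (3.11) with confidence $1-\delta$. □

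*Proof of Theorem 2.1.* Existence is part of Lemma 3.5. If $\Lambda D(m\ell)^{-1/2}>1/3$, then (2.4) is trivial for large $C$. Otherwise combine Proposition 3.8, Lemma 3.6 and (1.5). □

*Proof of Corollary 2.2.* Since $m\ell\ge\log(en)\to\infty$, Lemma 3.5 gives $\zeta\to0$, and so $Q\nu\to\nu$. As $G\ge\|Q\nu\|$, Theorem 2.1 yields
$$\mathrm{AUC}(\hat w)-\Phi\big(\Delta^2/(\sqrt2G)\big)\to0.\tag{3.12}$$
By (2.3), $G^2-\|Q\nu\|^2=\tau^2D(\kappa G)$. Lemmas 3.3 and 3.5 therefore give
$$\psi_0(G)^2\,\frac{D(n)}m\lesssim G^2-\|Q\nu\|^2\lesssim\frac{D(n)}m.$$
Thus $G\to\Delta$ if and only if $D(n)/m\to0$, and $G\to\infty$ if and only if $D(n)/m\to\infty$. □

*Proof of Corollary 2.3.* If the series converges, Lemma 3.3 shows that $D(n)/m_n$ is unbounded. Corollary 2.2 then gives (1).

For (2), put $M_j=m_{2^j}$. Then $\sum2^{-j}M_j=\infty$, and summation by parts gives $\sum2^{-j}(M_j-M_{j-1})=\infty$. Choose $\epsilon_j\le1/2$ decreasing to zero so slowly that the integers $d_j=\lfloor\epsilon_j(M_j-M_{j-1})\rfloor$ still satisfy $\sum2^{-j}d_j=\infty$. Let
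$$T_j=\prod_{1\le i<j}(1-2^{-i}d_i),\qquad s_j=2^{-j}T_j,$$
and let $\Sigma$ have the eigenvalue $s_j$ with multiplicity $d_j$.

Since $T_j\to0$, we have $\sum_{i\ge j}d_is_i=T_j$. So the trace is finite, and $N_1(s_j)\ge T_j/(2s_j)=2^{j-1}$. For $i>j$ we have $s_i/s_j\le2^{j-i}$ and $M_i\le3^{i-j}M_j$. Therefore
$$D(2^{j-1})\le N_2(s_j)\le\sum_{i\le j}d_i+\sum_{i>j}4^{j-i}d_i=o(M_j).$$
For $2^{j-2}\le n\le2^{j-1}$ we have $m_n\ge M_j/9$. Hence $D(n)/m_n\to0$, and Corollary 2.2 applies. □

*Proof of Corollary 2.4.* Here constants may also depend on $\Sigma$. Equations (2.3) give
$$G^2=\Delta^2+o(1)+(V+o(1))GF.$$

(1) The number $t_+$ is bounded above by Lemma 3.5, and $t_-$ is bounded below because $G\ge\|Q\nu\|$. Since $\psi_1(t_+)/\psi_1(t_-)\to R$, both remain bounded, and every limit point solves (2.5).

Consider two solutions of (2.5), with ratios $R_1,R_2\ge1$ and with $G_2\ge G_1$. Then $F_2\ge F_1$, because $VF=G-\Delta^2/G$. Write $\omega_{\pm,i}=\omega(t_{\pm,i})$. Let $p_+\le p_-<0$ be the slopes $d\chi/d\omega$ at $\omega_{+,2}$ and $\omega_{-,2}$. If $\omega_{+,2}>\omega_{+,1}$, strict convexity gives
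$$F_1-F_2>(p_+-p_-)(\omega_{+,1}-\omega_{+,2})+p_-(G_1-G_2)\ge0,$$
a contradiction. So $\omega_{+,2}\le\omega_{+,1}$, and hence $\omega_{-,2}\ge\omega_{-,1}$. This implies $R_2\ge R_1$, with strict inequality if $G_2>G_1$. Thus $G_R$ is unique and strictly increasing in $R$. Now apply (3.12).

(2) Here $G\to\infty$ by the proof of Corollary 2.2, so $F\asymp G$. Lemma 3.5 gives
$$t_-=G-\omega(t_+)-\chi(t_-)=G+O(1),\qquad\psi_1(t_+)=\frac F{m\tau^2}\asymp G.$$
Hence $\log(n/m)=\log\psi_1(t_+)-\log\psi_1(t_-)\sim G^2/2$. The error in (2.4) is $O((m\ell)^{-1/4})=o(\ell^{-1/2})$. Expanding $\Phi$ at zero gives (2.6). □

For a general loss no explicit equations are available. Instead we show that, in the comparison problem, a well-aligned direction can be improved without changing either of its two norms.

*Proof of Theorem 2.5.* It suffices to bound the probability by a fixed multiple of $\delta$, for $\delta<1/2$. Write $D=D(k)$ and take $c\le1$. Since $D\le k^2/D\le m\log(n/m)$, the claim is trivial for large $C$ unless both $D$ and $n/m$ exceed a prescribed constant. We assume that they do.

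Choose $\zeta$ with $N_1(\zeta)=k$. By the inequalities of Chebyshev and Kolmogorov, there is $L=L(\delta)\ge1$ such that, with confidence $1-\delta$,
$$\begin{gathered}\tfrac12\sqrt D\le\|Qh\|\le L\sqrt D,\qquad\|\Sigma^{1/2}(I-Q)h\|\le L\sqrt{\zeta k},\\ \sup_j\Big|\sum_{i\le j}\nu_ih_i\Big|\le L\Delta.\end{gathered}\tag{3.13}$$
Put $s_0=\sqrt{\zeta D/k}\,/(2L)$.

*Step 1: perfect ordering forces $\|u\|<s_0\|w\|$.* Suppose that $\|u\|=1$ and $\|w\|\le1/s_0$. Then (3.1) and (3.13) give $\langle h,u\rangle\le3L^2k/\sqrt D$.

Form $m$ disjoint groups of $\lfloor n/m\rfloor$ negative indices. Let $v\in\mathcal P$ put weight $1/m$ on each positive index and on the largest $g_j$ in each group. Then $\|v\|^2=2/m$. The variable $\langle g,v\rangle$ has mean at least $\frac12\sqrt{\log(n/m)}$ and variance at most $2$. Hence, with confidence $1-2\delta$, all such $w$ satisfy
$$\widetilde\Gamma(w)\le\Delta+3L^2\sqrt{2c\log(n/m)}-\tfrac14\sqrt{\log(n/m)}\le-1,$$
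provided that $c$ is small. By Lemma 3.1 and homogeneity, with confidence $1-4\delta$, every $w$ with $\Gamma(w)>0$ has $\|u\|<s_0\|w\|$.

*Step 2: a deterministic level for the objective.* Choose $R_0$ with $\mathrm{Prob}\{\|Xw_\lambda\|>R_0\}\le\delta$. Define the closed, bounded, convex sets
$$\mathcal K_r=\{(w,z):\|z\|\le R_0,\ \mathcal L(z)+\tfrac\lambda2\|w\|^2\le r\}.$$
For $w\ne0$ put
$$J(w,z)=\frac{\langle h,u\rangle-\big\|\langle\nu,u\rangle y-\|u\|g-z\big\|}{\|u\|},\qquad J_r=\sup_{(w,z)\in\mathcal K_r,\ w\ne0}J(w,z).$$
Each $J(w,z)$ is $\sqrt2$-Lipschitz under square-summable shifts of $(g,h)$. Let $L_1=2\sqrt2\,\Phi^{-1}(1-\delta)$. The Gaussian isoperimetric inequality [17] shows that
$$\mathrm{Prob}\{J_r>L_1\}>\delta\quad\Longrightarrow\quad\mathrm{Prob}\{J_r>0\}\ge1-\delta.$$

Let $r_*$ be the infimum of those $r$ for which the left inequality holds. It is nonnegative. It is also finite: almost surely $\langle h,u\rangle/\|u\|$ is unbounded on every ball centered at zero, so $J_r=\infty$ for $r>\mathcal L(0)$. Shrinking $w$ slightly shows that $J_{r_*}=\sup_{r<r_*}J_r$. Therefore
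$$\mathrm{Prob}\{J_{r_*}>L_1\}\le\delta.\tag{3.14}$$

For $r>r_*$, apply the convex part of Lemma 3.1 to $\mathcal K_r$, with $\mathcal V$ the unit ball. Here $M=-\inf_{\mathcal K_r}\|Xw-z\|$, and $\widetilde M=0$ whenever $J_r>0$. The infimum is attained by weak compactness. So, with confidence $1-2\delta$, $\mathcal K_r$ contains a pair $(w,Xw)$. Letting $r\downarrow r_*$, we conclude that
$$\mathrm{Prob}\{(w_\lambda,Xw_\lambda)\in\mathcal K_{r_*}\}\ge1-3\delta.\tag{3.15}$$

*Step 3: aligned directions do not reach this level.* Put $\eta=C(\sqrt{m/D}+D^{-1/4})$. Let $\mathcal B$ consist of the pairs in $\mathcal K_{r_*}$ with
$$w\ne0,\qquad\|u\|\le s_0\|w\|,\qquad|\langle\nu,u\rangle|\ge\eta\|u\|.$$
Work on the event (3.13), and take $(w,z)\in\mathcal B$. The continuous function
$$s(\zeta')=\|Q_{\zeta'}h\|\big/\|\Sigma^{-1/2}Q_{\zeta'}h\|$$
is at least $s_0$ at $\zeta'=\zeta$. It tends to zero with $\zeta'$, because $\|Q_{\zeta'}h\|\to\infty$ while each coordinate stays bounded. Choose $\zeta'\le\zeta$ with $s(\zeta')=\|u\|/\|w\|$.

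Let $w'$ be the positive multiple of $\Sigma^{1/2}(I-Q_{\zeta'})h$ that has norm $\|w\|$. Then $(w',z)\in\mathcal K_{r_*}$, the vector $u'$ is a positive multiple of $Q_{\zeta'}h$, and $\|u'\|=\|u\|$. The eigenvalues of $Q_{\zeta'}$ form a nonincreasing sequence in $[0,1]$, so summation by parts gives $|\langle\nu,Q_{\zeta'}h\rangle|\le L\Delta$. Also $\|Q_{\zeta'}h\|\ge\frac12\sqrt D$. Thus
$$x:=\frac{\|u-u'\|}{\|u\|}\ge\frac\eta\Delta-\frac{2L}{\sqrt D}.$$

Apply (3.1) with $\xi=h$ and the parameter $\zeta'$. Its second term is at least as large at $w'$ as at $w$. Its first term is larger at $w'$ by $\frac12\|Q_{\zeta'}h\|\,\|u\|x^2$. Since $\|y\|=\sqrt m$,
$$J(w',z)-J(w,z)\ge\tfrac14\sqrt D\,x^2-\Delta\sqrt m\,x\ge L_1+1$$
when $C$ is large. By (3.14), $J\le-1$ on all of $\mathcal B$ with confidence $1-2\delta$.

Now apply the first part of Lemma 3.1 to $\mathcal B\cap\{\|u\|\ge1/j\}$, with $\mathcal V$ the unit sphere, and let $j\to\infty$. With confidence $1-4\delta$, the set $\mathcal B$ contains no pair $(w,Xw)$. Together with Step 1 and (3.15), this shows that, with confidence $1-11\delta$,
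$$\Gamma(w_\lambda)>0\quad\Longrightarrow\quad|\langle\nu,u_\lambda\rangle|<\eta\|u_\lambda\|.$$
The result follows from (1.5). □
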